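# When Does InfoNCE Keep Category Relations? A Tail Transition for Wide Encoders on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Category Discovery (GCD) needs embedding distances that reflect the semantic relations between categories. Deng et al. (2025) argued that InfoNCE leaves these distances uncontrolled. We show that on connected geometric graphs the answer depends on the shape of the positive-pair distribution. Our nodes are uniform on a closed manifold of dimension at least two, positives follow a bounded, radial, nonincreasing profile at scale $\varepsilon\to0$, and the encoder has unrestricted width.

If the profile has kurtosis below 3, as it does when positives are the edges of an $\varepsilon$-neighborhood graph, then at temperature $\tau=\varepsilon^2$ there is a sharp threshold on the excess loss. Under a mild regularity condition, excess $O(\tau)$ forces every limiting encoder to be a scaled isometric immersion. Any larger order allows all categories to collapse. On spheres below a critical radius, the minimizers recover all distances. For the profiles $e^{-|v|^\alpha}$ with $0<\alpha<2$, the minimizers at the same temperature collapse to a point, and at $\tau\propto\varepsilon^\alpha$ every continuous geometry can be approximated with exponentially small excess. The proof combines a variational problem over Lévy–Khintchine exponents with a correlation inequality from ferromagnetism.

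## 1. Introduction

In graph GCD, labels from old classes are used to organize nodes from new classes. Deng et al. (2025) bounded the GCD loss through the Wasserstein distance $W$ between old and new classes, and concluded that the global arrangement of categories matters. Using a Pairwise Markov Random Field (PMRF), they then argued that graph contrastive learning (GCL) does not control this arrangement. They proposed a category-level loss, SWIRL, to restore control.

In the PMRF argument, each category is a connected component of the latent graph. Related categories, however, are usually joined by chains of positive pairs, and many local constraints could add up to a global one. This leaves a question open.

***Question 1: When does fitting local positive pairs control the relations between categories, and how accurately must the loss be minimized?***

Positive answers are known when the encoder can reproduce the positive-pair distribution exactly (Zimmermann et al., 2021; Rusak et al., 2024). The simplest graph sampler, a uniformly random neighbor, cannot be reproduced. We will see that a wide encoder responds by oscillating at and below the length of one edge, so a Taylor expansion of the encoder misses the optimum. The difficulty is to decide whether any large-scale geometry survives these oscillations. **For the geometric model of Sec. 2, the contributions are:**

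1. For profiles with kurtosis below 3, we identify the optimal local structure and show that a frequency gap separates its oscillations from a nonzero smooth part (Proposition 3.2).
2. For these profiles at $\tau=\varepsilon^2$, we prove that excess loss of order $\tau$ is the sharp threshold for preserving the metric at distances independent of $\varepsilon$ (Theorem 3.3). On spheres below a critical radius, the minimizers recover every category relation (Theorem 3.7).
3. For $e^{-|v|^\alpha}$ with $\alpha<2$, we prove collapse at $\tau=\varepsilon^2$ and exponential insensitivity to category relations at $\tau\propto\varepsilon^\alpha$ (Theorem 4.1). This family therefore has a transition at $\alpha=2$.
4. We deduce how much weight a category-level loss needs in each regime (Corollary 5.1).

## 2. Geometric GCL Preliminaries

### 2.1. Problem Formulation

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$. Its distance $d$ represents semantic dissimilarity, and nodes follow the normalized volume $\mu$. Let $\eta$ be a bounded, radial, radially nonincreasing probability density on $\mathbb R^m$. We write $\eta(r)$ for its value at radius $r$. The positive sample of an anchor $x$ has law
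$$P_x(dy)\propto\eta\big(d(x,y)/\varepsilon\big)\,d\mathrm{vol}(y).$$
The uniform density on the unit ball corresponds to sampling a neighbor in the $\varepsilon$-neighborhood graph.

An *encoder* is a measurable map $f$ from $M$ to the unit sphere $\mathbb S$ of $\ell^2$. Categories are probability measures with densities with respect to $\mu$. For old and new categories, put
$$W(f)=W_1(f_\#\mu_{\rm old},f_\#\mu_{\rm new}).$$
With one-hot labels, the joint distance of Deng et al. is an affine function of $W(f)$. Both $W$ and the distances between category centroids are continuous under $L^2(\mu)$ convergence.

### 2.2. The Loss and Its Limits

Put $u(x,y)=|f(x)-f(y)|^2/2\tau$. Up to an additive constant, the population InfoNCE loss is
$$L(f)=\int\Big[\int u(x,y)\,P_x(dy)+\log\Big(\varepsilon^{-m}\!\int e^{-u(x,y)}d\mathrm{vol}(y)\Big)\Big]\mu(dx).\tag{1}$$
The *excess loss* is $\mathrm{Ex}(f)=L(f)-\inf L$, with the infimum over all encoders. Throughout, $M$ and $\eta$ are fixed and $\varepsilon\to0$. Rescaling $d$ reduces any temperature $\tau=\theta\varepsilon^2$ to $\tau=\varepsilon^2$.

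**Definition 2.1.** A family $f_\varepsilon$ is *tame* if
$$\inf_x\ \mu\{y:|f_\varepsilon(y)-f_\varepsilon(x)|\le\sqrt\tau\}\ge e^{-o(1/\tau)}.$$
An encoder $F$ is a *limit* of the family if $U_\varepsilon f_\varepsilon\to F$ in $L^2(\mu)$ along a sequence $\varepsilon\to0$, for some orthogonal maps $U_\varepsilon$. The family is *precompact* if every sequence $\varepsilon\to0$ has a subsequence with a limit.

At $\tau=\varepsilon^2$, any Lipschitz bound polynomial in $1/\varepsilon$ implies tameness. Let $\mathcal F_\varepsilon$ be the class of $\varepsilon^{-5}$-Lipschitz encoders. A *minimizer* means a minimizer of $L$ over $\mathcal F_\varepsilon$. One exists by the Arzelà–Ascoli theorem, applied to the kernels $\langle f(x),f(y)\rangle$.

## 3. Understand InfoNCE under Light Tails

### 3.1. The Assumption of the Theory

**Assumption 3.1.** For $v\sim\eta$ and $\sigma^2=\mathbb Ev_1^2$, we have $\mathbb Ev_1^4<3\sigma^4<\infty$.

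The uniform ball satisfies this assumption, with kurtosis $3(m+2)/(m+4)$. So does $\eta\propto e^{-|v|^\alpha}$ for every $\alpha>2$. To see this, subtract from $\eta$ the Gaussian density of equal variance. The log-ratio is strictly concave in $t=|v|^2$, so the difference has signs $-,+,-$, changing at some $t_1,t_2$. Its integral against $(t-t_1)(t-t_2)$ is therefore negative.

### 3.2. Quantify the Local Structure

Let $j(z)$ be the average of $\cos(z\omega_1)$ over unit vectors $\omega\in\mathbb R^m$. For radial $\beta$, write $\hat\beta(s)=\int\beta(v)j(s|v|)dv$ for its Fourier transform. Consider the functions
$$\psi(v)=\text{const}+\frac\gamma2|v|^2+\int_{(0,\infty)}\big(\hat\eta(s)-j(s|v|)\big)\,\nu(ds),\tag{2}$$
where $\gamma\ge0$ and $\nu$ is a nonnegative measure with $\int\min(s^2,s^{-1/2})d\nu<\infty$. These are radial Lévy–Khintchine exponents, renormalized to allow infinite mass at high frequencies.

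Such a function describes $u$ at displacement $\varepsilon v$. The coefficient $\gamma$ measures smooth stretching, and $\nu$ measures oscillation at frequency $s/\varepsilon$. The local version of (1) is
$$J(\psi)=\int\eta\psi+\log\int e^{-\psi},\qquad J_*=\inf J.$$

**Proposition 3.2.** *Under Assumption 3.1, $J$ has a unique minimizer $\psi_*$ for which $q=e^{-\psi_*}$ is a probability density. The function $S=\hat q-\hat\eta$ is nonnegative. There are $\kappa,s_0>0$ such that $S$ and the parameters $(\gamma,\nu)$ of $\psi_*$ satisfy*
$$S(s)\ge\kappa s^4\ \text{ on }[0,s_0],\qquad \nu((0,s_0])=0,\qquad 0<\gamma\le\sigma^{-2}.$$

In the results that use Assumption 3.1, $\gamma$ denotes this constant.

### 3.3. The Sharp Threshold Theorem

**Theorem 3.3.** *Let Assumption 3.1 hold and $\tau=\varepsilon^2$. There is $C=C(M,\eta)$ with the following properties.*

*(a) For small $\varepsilon$, $|\inf L-J_*|\le C\tau$, and minimizers have $\mathrm{Ex}\le C\tau$.*

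*(b) A tame family with $\mathrm{Ex}(f_\varepsilon)\to0$ is precompact, and its limits are $\sqrt\gamma$-Lipschitz.*

*(c) If a tame family has $\mathrm{Ex}(f_\varepsilon)\le A\tau$ for a fixed $A$, then every limit $F$ lies in the Sobolev space $H^2$ and satisfies $|dF(\xi)|^2=\gamma|\xi|^2$ almost everywhere. Moreover, for every $r>0$,*
$$\mathbb E\,\Big|\,|F(\exp_xr\omega)-F(x)|^2-\gamma r^2\Big|\le C(1+A)\,r^4,\tag{3}$$
*where $x\sim\mu$ and $\omega$ is a uniform unit tangent vector.*

*(d) If $\delta_\varepsilon/\tau\to\infty$, then every $\sqrt\gamma$-Lipschitz encoder, including a constant one, is the limit of encoders $f_\varepsilon\in\mathcal F_\varepsilon$ with $\mathrm{Ex}(f_\varepsilon)\le\delta_\varepsilon$.*

**Implications of Theorem 3.3**

*Remark 3.4.* The distance $r$ in (3) does not shrink with $\varepsilon$. The loss controls nodes that are $r/\varepsilon\to\infty$ hops apart, with mean relative error $O(r^2)$. Thus it preserves, on average, the relations among small neighboring categories. By (d), a guarantee that only assumes $\mathrm{Ex}\to0$ cannot even bound $W$ away from zero.

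*Remark 3.5.* For edge sampling, $\nu$ has infinite mass. Otherwise $q$ would be continuous and positive definite, so $\hat q$ would be nonnegative and integrable on $\mathbb R^m$. But $\hat q\ge\hat\eta$, and the positive part of the Fourier transform of a ball is not integrable. The isometry in (c) therefore coexists with oscillations on infinitely many smaller scales.

The theorem also applies to finite graphs. Suppose that $n$ is at most polynomial in $1/\varepsilon$, and that $M$ is partitioned into $n$ cells of equal volume, the $i$-th lying within distance $\varepsilon^9$ of a node $x_i$. For independent uniform nodes, such a partition exists with high probability when $n$ is a large enough power of $1/\varepsilon$ (García Trillos et al., 2020). Put $B_{ij}=\eta(d(x_i,x_j)/\varepsilon)$.

**Corollary 3.6.** *Let Assumption 3.1 hold and $\tau=\varepsilon^2$. Let the unit vectors $z_1,\dots,z_n\in\mathbb R^n$ minimize*
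$$-\frac1n\sum_{i,j}\frac{B_{ij}}{\sum_lB_{il}}\log\frac{e^{\langle z_i,z_j\rangle/\tau}}{\sum_le^{\langle z_i,z_l\rangle/\tau}}.$$
*The corresponding step functions are tame and have excess $O(\tau)$, so Theorem 3.3(b,c) applies to them.*

### 3.4. Full Recovery on Spheres

An isometric immersion may still bring distant categories together. On a sphere that fits inside $\mathbb S$ after scaling, minimizers do not do this.

**Theorem 3.7.** *Let Assumption 3.1 hold and $\tau=\varepsilon^2$. Let $M\subset\mathbb R^{m+1}$ be the centered sphere of radius $\varrho$, with $\gamma\varrho^2<1$ (for example, $\varrho<\sigma$). Up to orthogonal maps, minimizers converge to*
$$F(x)=\big(\sqrt\gamma\,x,\ \sqrt{1-\gamma\varrho^2}\big).$$
*In particular, $W(f_\varepsilon)\to\sqrt\gamma\,W_1(\mu_{\rm old},\mu_{\rm new})$, with Euclidean cost on $M$.*

## 4. Heavier Tails Lose Category Relations

We now turn to generalized normal profiles with tails heavier than Gaussian. They include the Laplace profile $e^{-|v|}$.

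**Theorem 4.1.** *Let $\eta\propto e^{-|v|^\alpha}$ with $0<\alpha<2$.*

*(a) Let $\tau=\varepsilon^2$. Minimizers have $\mathrm{Ex}\to0$. Every tame family with $\mathrm{Ex}\to0$ satisfies $\int|f_\varepsilon-\int f_\varepsilon d\mu|^2d\mu\to0$, and hence $W(f_\varepsilon)\to0$.*

*(b) Let $\tau=\theta\varepsilon^\alpha$ with $\theta>0$ fixed. Every continuous encoder can be approximated uniformly, to any accuracy, by a continuous encoder $f$ that does not depend on $\varepsilon$ and satisfies $\mathrm{Ex}(f)\le e^{-c/\tau}$ for some $c=c(f)>0$ and all small $\varepsilon$.*

Part (a) concerns absolute distances, so one may try to undo the collapse by raising the temperature. Part (b) shows that at the matching temperature, rearranging the categories costs less than any power of $\tau$. This is a quantitative form, on a connected graph, of the loss of category relations described by Deng et al.

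## 5. Category-Level Supervision

Let $\mathcal R$ be a bounded functional of the encoder that is continuous in $L^2$ and invariant under orthogonal maps. An example is a SWIRL-type loss with fixed assignments and category centroids as prototypes. Let $b=b_\varepsilon>0$, and let $f_\varepsilon$ minimize $L+b\mathcal R$ up to an error $o(b)$.

**Corollary 5.1.** *(a) In the setting of Theorem 3.3, minimize over $\mathcal F_\varepsilon$. If $b=O(\tau)$, every limit is a scaled isometric immersion as in Theorem 3.3(c). If $b\to0$ and $b/\tau\to\infty$, every limit minimizes $\mathcal R$ among all $\sqrt\gamma$-Lipschitz encoders.*

*(b) In the setting of Theorem 4.1(b), minimize over all encoders. If $\tau\log(1/b)\to0$, then $\mathcal R(f_\varepsilon)\to\inf\mathcal R$.*

Under Assumption 3.1, supervision of weight $\tau\ll b\ll1$ can rearrange categories, but new classes stay within their scaled semantic distance of the old ones. In case (b), no such constraint remains.

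## 6. Conclusions

For wide encoders on geometric graphs, kurtosis below 3 makes InfoNCE at $\tau=\varepsilon^2$ preserve the semantic metric, and the required accuracy is exactly of order $\tau$. Generalized normal profiles with $\alpha<2$ behave in the opposite way.

The results are asymptotic, assume uniform node density, and concern loss values, not training dynamics. We do not treat the Gaussian boundary case or classify all profiles with kurtosis at least 3. On a general manifold, we do not identify which isometric immersion the minimizers select.

# Appendix

## A. Related Work

**Contrastive learning.** The PMRF view comes from Van Assel et al. (2022) and was applied to InfoNCE by Tan et al. (2024). Wang and Isola (2020) and Cai et al. (2026) study the population loss. Zimmermann et al. (2021) and Rusak et al. (2024) prove identifiability when the similarity matches the positive-pair law. Vock et al. (2026) relate weighted InfoNCE to the distances prescribed by its weights. Saunshi et al. (2022) show that a small loss need not imply good downstream features.

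The closest statement to Theorem 3.3(c) is the local isometry that Chen et al. (2026) obtain from a leading-order Jacobian expansion of a localized surrogate. We treat the full loss without such an expansion, which by Remark 3.5 fails for optimal wide encoders under edge sampling.

**Sources of the methods.** The duplication argument in Sec. C.1 is due to Ginibre (1970). Regev and Stephens-Davidowitz (2017) proved analogous inequalities for Gaussians on lattices. Lemma B.2 uses the half-density weight of Hadamard's parametrix. Approximating short maps by isometries goes back to Nash (1954), and the contrast between Theorem 3.3(c) and (d) parallels thin-sheet elasticity (Friesecke et al., 2002; Conti and Maggi, 2008). Prescribing a fractional covariance only near the diagonal, as in Sec. D.1, is related to Stein (2002).

## B. Some Proof Auxiliaries

In Appendices B and C, $\tau=\varepsilon^2$. Constants do not depend on $\varepsilon$ or $f$. We use $|j(z)|\le C\min(1,z^{-1/2})$, which holds because $m\ge2$. Put $\Phi(t)=e^{-t}-1+t$, so that $\Phi(t)\ge c\min(t^2,|t|)$.

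Let $\Theta(x,y)$ be the volume density in normal coordinates at $x$. Near the diagonal it is smooth, symmetric, and equal to $1+O(d^2)$. Fix a small $r_0$ below the injectivity radius such that $1/2\le\Theta\le2$ for $d\le r_0$. With $y=\exp_x(\varepsilon v)$, write
$$[h]=\int_M\int_{|v|\le r_0/\varepsilon}h\,\Theta^{1/2}\,dv\,\mu(dx).$$

Let $-a(x)$ be the logarithmic term in (1), and put $\tilde u=u-a$. Then
$$\varepsilon^{-m}\!\int e^{-\tilde u}d\mathrm{vol}(y)=1,\qquad L(f)=\iint\tilde u\,dP_x\,d\mu,\qquad |u|+|a|\le C/\tau.\tag{4}$$

Let $\lambda_k$ be the eigenvalues of $-\Delta$, and let $f_k\in\ell^2$ be the coefficients of $f$ in an orthonormal eigenbasis of $L^2(\mu)$. Define
$$\nu_f=\frac1\tau\sum_k|f_k|^2\delta_{\varepsilon\sqrt{\lambda_k}},\qquad I(f)=\int\min(s^2,s^{-1})\,d\nu_f.$$

Nash's theorem (1956) states that every smooth metric on $M$ is induced by a smooth embedding into some $\mathbb R^D$. The embedding may be taken into a finite-dimensional unit sphere. Indeed, compose it with $t\mapsto(2D)^{-1/2}(e^{ic_1t_l},e^{ic_2t_l})_{l\le D}$, where $c_1^2+c_2^2=2D$ and $c_1/c_2$ is irrational.

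### B.1. An Averaging Inequality

**Lemma B.1.** *Under Assumption 3.1, for sufficiently small $\delta>0$ there is $c>0$ such that, for all $s>0$,*
$$\int_0^1e^{-\delta t^8s^2}dt-\hat\eta(s)\ge c\min(s^2,s^{-1/4}).$$

*Proof.* The density $\eta$ has bounded variation, so $|\hat\eta(s)|\le C/s$. Also, $\hat\eta(s)\le1-c_0\min(s^2,1)$. For $\delta\le1\le s$, the integral is at least $e^{-1}s^{-1/4}$. This proves the claim for $s\ge s_1$, with $s_1$ independent of $\delta$. For $s\le s_1$, bound the integral below by $1-\delta s^2$ and take $\delta$ small. ∎

### B.2. Comparison with Flat Space

**Lemma B.2.** *Let $\beta$ be radial with $\int|\beta|(1+|v|^2)<\infty$. For every encoder,*
$$[\beta u]=\int(\hat\beta(0)-\hat\beta)\,d\nu_f+O(1).$$
*If also $\int|\beta||v|^4<\infty$ and $\int\beta|v|^2=0$, then the error is $O(\tau(1+I(f)))$.*

*Proof.* **Step 1.** For $r\le r_0$, let $N_r\phi(x)$ be the average over $\omega$ of $\Theta^{1/2}(x,y)\phi(y)$, where $y=\exp_xr\omega$. The geodesic flow and the reversal of directions preserve Liouville measure, so $N_r$ is bounded and self-adjoint on $L^2(\mu)$.

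Put $\mathcal D=\partial_r^2+\frac{m-1}r\partial_r$. In polar coordinates, $\Delta=\mathcal D+(\partial_r\log\Theta)\partial_r+\Delta_S$, where $\Delta_S$ is self-adjoint for $\Theta\,d\omega$. Hence
$$\mathcal D(\Theta^{1/2}\phi)=\Theta^{1/2}(\Delta-\Delta_S)\phi+\phi\,\mathcal D\Theta^{1/2}.$$
Taking $\phi=\Theta^{-1/2}$ gives $\mathcal D\Theta^{1/2}=-\Theta(\Delta-\Delta_S)\Theta^{-1/2}$. Averaging over $\omega$ and integrating $\Delta_S$ by parts, we obtain
$$\mathcal DN_r\phi=N_r\Delta\phi+V_r\phi.$$
Here $V_r$ is the spherical average with the smooth weight $-\Theta\,\Delta_y\Theta^{-1/2}$, and $V_0$ is a multiplication operator.

Put $\Lambda=1-\Delta$. We have $\|V_r\|\le C$. Taylor's formula along geodesics gives $\|(V_r-V_0)\phi\|\le Cr^2\|\Lambda\phi\|$, since the linear term averages to zero.

**Step 2.** Let $\Gamma_\lambda(\cdot,t)$ solve $(\mathcal D+\lambda)\Gamma=0$ with $\Gamma=0$ and $\Gamma'=1$ at $r=t$. The energy $\Gamma'^2+\lambda\Gamma^2$ is nonincreasing, so $|\Gamma_\lambda|\le\min(r,\lambda^{-1/2})$. Variation of constants gives $|\Gamma_\lambda-\Gamma_0|\le\lambda r^3$ and $\int_0^r\Gamma_0(r,t)dt=r^2/2m$. Applied to each eigenfunction, it also gives
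$$E_r:=N_r-j(r\sqrt{-\Delta})=\int_0^rV_t\,\Gamma_{-\Delta}(r,t)\,dt.$$
Consequently,
$$\|E_r\|\le Cr^2,\qquad\|E_r\phi\|\le Cr\|\Lambda^{-1/2}\phi\|,\qquad\Big\|\Big(E_r-\frac{r^2}{2m}V_0\Big)\phi\Big\|\le Cr^4\|\Lambda\phi\|.\tag{5}$$

**Step 3.** Let $N$ and $E$ be the integrals of $\beta(v)N_{\varepsilon|v|}$ and $\beta(v)E_{\varepsilon|v|}$ over $|v|\le r_0/\varepsilon$. Since $|f|=1$,
$$\tau[\beta u]=\langle1,N1\rangle-\langle f,Nf\rangle.$$
The truncation error $\|N-\hat\beta(\varepsilon\sqrt{-\Delta})-E\|$ is $O(\tau)$ with two moments and $O(\tau^2)$ with four. The first bound in (5) now proves the first claim.

Under the extra hypotheses, the truncated integral of $\beta|v|^2$ is $O(\tau)$. The other two bounds in (5) give $\|E\phi\|\le C\varepsilon\|\Lambda^{-1/2}\phi\|$ and $\|E\phi\|\le C\tau^2\|\Lambda\phi\|$. Split the spectrum at $\tau\Lambda=1$, and put $\varpi(t)=\min(t,t^{-1/2})$. Then $E^2\preceq C\tau^2\varpi(\tau\Lambda)^2$. The square root is operator monotone, so $\pm E\preceq C\tau\varpi(\tau\Lambda)$. Finally, use $\varpi(\tau+s^2)\le\tau+\min(s^2,s^{-1})$. ∎

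### B.3. Isotropic Waves

**Lemma B.3.** *For each $\lambda>0$ there is a $C(1+\lambda)$-Lipschitz encoder $Y_\lambda$ such that, whenever $d=d(x,y)$ is below a small constant,*
$$|\langle Y_\lambda(x),Y_\lambda(y)\rangle-j(\lambda d)|\le Cd^2\min(1,(\lambda d)^{-1/2}).$$
*The constants do not depend on $\lambda$.*

*Proof.* Take $4\rho_0$ below the injectivity radius, and a smooth $\chi$ supported in $(\rho_0,2\rho_0)$ with $\int\chi^2=1$. Put
$$A(x,z)=\chi(d(x,z))\big(|S^{m-1}|\,d(x,z)^{m-1}\Theta(x,z)\big)^{-1/2}.$$
Then $Y_\lambda(x)=A(x,\cdot)e^{i\lambda d(x,\cdot)}$ is a unit vector in the real Hilbert space $L^2(\mathrm{vol};\mathbb C)$, and it obeys the Lipschitz bound.

Write $x=\exp_o(-re)$ and $y=\exp_o(re)$, where $d=2r$, and let $z=\exp_o(\rho\omega)$. Let $\theta$ be the angle between $\omega$ and $e$. By evenness in $r$,
$$A(x,z)A(y,z)\,d\mathrm{vol}(z)=(\chi(\rho)^2+r^2H_0)\,d\rho\,d\omega,\qquad t:=\frac{d(x,z)-d(y,z)}{2r}=\cos\theta+r^2H_1.$$
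Here $d\omega$ is normalized, and each $H_i$ denotes a function with uniformly bounded derivatives.

The function $t$ attains its extreme values $\pm1$ at $\omega=\pm e$. So $H_1$ and its gradient vanish there, and along each meridian $H_1=H_2\sin^2\theta$. Factoring $1\pm t$ shows that $\vartheta=\arccos t$ satisfies $\tan(\vartheta/2)=(1+r^2H_3)\tan(\theta/2)$. Thus $\theta\mapsto\vartheta$ is a diffeomorphism of $[0,\pi]$ within $O(r^2)$ of the identity in $C^2$. Changing variables gives
$$\langle Y_\lambda(x),Y_\lambda(y)\rangle=j(\lambda d)+r^2\int_0^\pi\cos(\lambda d\cos\vartheta)H_4(\vartheta)\,d\vartheta,\qquad\|H_4\|_{C^1}\le C.$$
The phase has nondegenerate critical points, so van der Corput's lemma bounds the integral by $C\min(1,(\lambda d)^{-1/2})$. ∎

### B.4. From Local Structure to Limits

**Lemma B.4.** *Let $\psi$ be radial and continuous off zero, with $|\psi(v)|\le C(|v|^2+|v|^{-1/2})$ and $\psi(v)/|v|^2\to\gamma/2\ge0$ at infinity. Let $f_\varepsilon$ be tame, and suppose that $\tilde u\to\psi$ in $L^1(\{|v|\le T\},dv\,d\mu)$ for every $T$. Then the family is precompact, and its limits are $\sqrt\gamma$-Lipschitz.*

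*If also $I(f_\varepsilon)\le C$ and $\sum_{\tau\lambda_k\le s_0^2}\lambda_k^2|f_k|^2\le B$ for a fixed $s_0>0$, then every limit satisfies $\|\Delta F\|^2\le B$ and $|dF(\xi)|^2=\gamma|\xi|^2$ almost everywhere.*

*Proof.* **Step 1.** Let $\chi$ be a smooth radial probability density supported in the unit ball. Let $G_T$ be the averaging operator whose kernel $k(z,x)$ is proportional to $\chi(d(z,x)/T\varepsilon)$ and has integral one in $x$. For a unit tangent vector $\xi$ at $z$, the derivative $\partial_\xi k$ has integral zero. Therefore
$$|\partial_\xi G_Tf(z)|^2=-\tau\iint\partial_\xi k(z,x)\,\partial_\xi k(z,y)\,\tilde u(x,y)\,d\mathrm{vol}(x)\,d\mathrm{vol}(y).$$
We have $|\partial_\xi k|\le C(T\varepsilon)^{-m-1}$. So replacing $\tilde u$ by $\psi$ causes an error whose supremum over $\xi$ tends to zero in $L^1(dz)$. In normal coordinates, the remaining integral converges uniformly to
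$$\gamma_T=-T^{-2}\iint\partial_1\chi(v)\,\partial_1\chi(v')\,\psi(T(v-v'))\,dv\,dv'.$$
By dominated convergence, $\gamma_T\to\gamma$ as $T\to\infty$.

**Step 2.** Tameness gives $\sup a\le o(1/\tau)$. Hence
$$\|G_Tf-f\|^2\le C_T\,\tau\iint_{|v|\le T}(\tilde u+a)\,dv\,d\mu\to0.$$
Since $G_1f$ is bounded in $H^1$, we get $\limsup_\varepsilon\sum_{k\ge K}|f_k|^2\le C/\lambda_K$. Apply an orthogonal map so that $f_k$ lies in the span of the first $k+1$ coordinates for every $k\le1/\varepsilon$. A diagonal subsequence then converges in $L^2$.

For any limit $F$, we have $G_Tf\rightharpoonup F$ in $H^1$. Weak lower semicontinuity gives $|dF(\xi)|^2\le\gamma_T|\xi|^2$ almost everywhere. Letting $T\to\infty$ proves the Lipschitz bound.

**Step 3.** Split $f=f^{\rm lo}+f^{\rm hi}$ at $\tau\lambda_k=s_0^2$. Under the extra hypotheses, $f^{\rm lo}$ is bounded in $H^2$ and converges coefficientwise to $F$. Thus $f^{\rm lo}\to F$ in $H^1$, and $\|\Delta F\|^2\le B$. For fixed $T$, the mollifiers $G_T$ are uniformly bounded on $H^1$ and converge strongly to the identity. So $G_Tf^{\rm lo}\to F$ in $H^1$.

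Schur's test gives $\|\nabla G_T\Delta\|\le C(T\varepsilon)^{-3}$, with $C$ independent of $T$ for small $\varepsilon$. Also,
$$\|\Delta^{-1}f^{\rm hi}\|^2=\tau^3\int_{s>s_0}s^{-4}d\nu_f\le C\tau^3.$$
Hence $\|\nabla G_Tf^{\rm hi}\|\le CT^{-3}$, and Step 1 gives $|\sqrt{m\gamma_T}-\|\nabla F\||\le CT^{-3}$. It follows that $\|\nabla F\|^2=m\gamma$. This forces equality almost everywhere in the Lipschitz bound. ∎

## C. Proofs of Theorems on Light Tails in Sec. 3

### C.1. Proof of Proposition 3.2

**Step 1: existence.** Every function (2) satisfies $|\psi|\le C(|v|^2+|v|^{-1/2})$. Jensen's inequality with the density $\mathcal N(0,2tI)$ gives
$$J(\psi)\ge\frac{\gamma m}2(\sigma^2-2t)+\int(e^{-ts^2}-\hat\eta)\,d\nu+\frac m2\log(4\pi et).\tag{6}$$
Average over $t=\delta t'^8$, with $t'$ uniform on $(0,1)$ and $\delta<\sigma^2/4$ small. By Lemma B.1, $J$ is bounded below, and $\gamma+\int\min(s^2,s^{-1/4})d\nu$ is bounded along a minimizing sequence.

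The measures $\min(s^2,s^{-1/2})\nu$ are therefore bounded and tight on $[0,\infty)$. For $v\ne0$, the function $(\hat\eta(s)-j(s|v|))/\min(s^2,s^{-1/2})$ is bounded and continuous in $s$, with value $|v|^2/2m-\sigma^2/2$ at zero. Taking the additive constants to be zero, a subsequence of the $\psi$ converges off zero to a function of the form (2). Dominated convergence and Fatou's lemma show that this limit is a minimizer. The equality case of Hölder's inequality gives uniqueness up to a constant.

**Step 2: optimality.** Adding mass to $\nu$ at $s$ changes $J$ at rate $S(s)$, so $S\ge0$. Removing mass on compact subsets of $(0,\infty)$ shows that $S=0$ holds $\nu$-almost everywhere. From $1-\hat q\le1-\hat\eta$ and Fatou's lemma, $\sigma_q^2:=\int qv_1^2\le\sigma^2$.

**Step 3: the correlation inequality.** Put $\psi_R=\psi_**\mathcal N(0,R^{-2}I)$ and $\nu_R=e^{-s^2/2R^2}\nu$. Up to a constant,
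$$\psi_R(v)=\frac\gamma2|v|^2+\int(1-\cos\xi\cdot v)\,\bar\nu_R(d\xi),$$
where $\bar\nu_R$ is the isotropic measure with radial part $\nu_R$. Jensen's inequality gives
$$e^{-\psi_R}\le q_R:=q*\mathcal N(0,R^{-2}I).\tag{7}$$
As $R\to\infty$, we have $\psi_R\to\psi_*$ off zero and $q_R\to q$ in $L^1$. Therefore $e^{-\psi_R}\to q$ in $L^1$.

Let $X,X'$ be independent with density proportional to $e^{-\psi_R}$, and put $X_\pm=(X\pm X')/2$. These two variables have the same law. Their joint density at $(v,w)$ is proportional to
$$e^{-2\psi_R(v)}e^{-2\psi_R(w)}\exp\Big(2\int(1-\cos\xi\cdot v)(1-\cos\xi\cdot w)\,\bar\nu_R(d\xi)\Big).$$
By the Schur product theorem, this kernel is positive semidefinite. Testing it on a centered bounded function shows that $\mathrm{Cov}(\phi(X_+),\phi(X_-))\ge0$ for all bounded $\phi$.

Take $\phi(v)=\cos sv_1$. Then $\mathbb E\,\phi(X_+)\phi(X_-)=\mathbb E\cos sX_1$ and $\mathbb E\,\phi(X_\pm)=(\mathbb E\cos(sX_1/2))^2$. Letting $R\to\infty$ gives $\hat q(s)\ge\hat q(s/2)^4$. By iteration,
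$$\hat q(s)\ge\lim_{n\to\infty}\hat q(2^{-n}s)^{4^n}=e^{-\sigma_q^2s^2/2}\ge e^{-\sigma^2s^2/2}.$$

**Step 4: the gap.** It follows that
$$S(s)\ge\frac{3\sigma^4-\mathbb E_\eta v_1^4}{24}\,s^4+o(s^4).$$
This gives $\kappa$ and $s_0$, and Step 2 gives $\nu((0,s_0])=0$. Now $\psi_*-\gamma|v|^2/2$ is bounded on $|v|\ge1$. Since $q$ is integrable, $\gamma>0$, and $q\le Ce^{-\gamma|v|^2/2}$ on $|v|\ge1$. Varying $\gamma$ in both directions gives $\sigma_q=\sigma$.

The function $e^{-\psi_R+\gamma|v|^2/2}$ is the Fourier transform of a symmetric finite measure $\rho$. So the transform of $e^{-\psi_R}$ is proportional to
$$e^{-|\xi|^2/2\gamma}\int\cosh(\xi\cdot\zeta/\gamma)\,e^{-|\zeta|^2/2\gamma}\rho(d\zeta).$$
Since $\cosh\ge1$, we get $\hat q(s)\ge e^{-s^2/2\gamma}$ in the limit. Hence $\gamma\le\sigma^{-2}$. ∎

We will also need
$$\int s^{-1/4}d\nu<\infty,\qquad\|\nu_R\|\le C\log R\ \text{ for large }R,\qquad J_*\le\int q\psi_*<\infty,\tag{8}$$
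where $\|\nu_R\|$ is the total mass. The first bound follows from Step 1 and the gap. The second follows from (6) with $t=1/2R^2$. For the third, differentiate $J((1-t)\psi_*)\ge J_*$ at $t=0^+$. This is justified by monotone convergence, because $(e^{t\psi_*}-1)/t$ decreases to $\psi_*$ and is $q$-integrable at $t=1/2$.

### C.2. The Lower Bound

Put $w=\tilde u-\psi_*-\frac12\log\Theta$.

**Proposition C.1.** *If $L(f)\le J_*+1$, then $I(f)\le C$, $L(f)=[\eta\tilde u]+O(\tau)$, and*
$$L(f)\ge J_*+\int S\,d\nu_f+[q\,\Phi(w)]-C\tau.\tag{9}$$

*Proof.* **Step 1.** On $|v|\le r_0/\varepsilon$, the density of $P_x$ is $\eta\,\Theta^{1/2}(1+O(\tau(1+|v|^2)))$. The remaining mass is $O(\tau^2)$, because $\eta$ has a fourth moment and the Jacobian of $\exp_x$ is bounded up to the diameter. By (4) and Lemma B.2,
$$L(f)=[\eta\tilde u]+O(1),\qquad\iint u\,dP_x\,d\mu=\int(1-\hat\eta)\,d\nu_f+O(1).$$
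For $t\le1$, the heat kernel at time $t\tau$ is at most $C(t\tau)^{-m/2}$. Jensen's inequality with this kernel gives
$$-\int a\,d\mu\ge-\int(1-e^{-ts^2})\,d\nu_f+\frac m2\log t-C.$$
Thus $L(f)\ge\int(e^{-ts^2}-\hat\eta)d\nu_f+\frac m2\log t-C$. Averaging as in Lemma B.1 yields $I(f)\le C$.

**Step 2.** Let $\eta_2$ be the probability density proportional to $(1+|v|^2)\eta$. It is bounded, has bounded variation, and has a second moment. Hence $|\hat\eta-\hat\eta_2|\le C\min(s^2,s^{-1})$, and Lemma B.2 gives $[(\eta_2-\eta)u]=O(1)$.

The integral of $(\eta_2-\eta)\Theta^{1/2}$ over $|v|\le r_0/\varepsilon$ is $O(\tau)$. By (4), we may therefore replace $u$ by $\tilde u$, and we get $[\eta_2\tilde u]\le C$. The negative part satisfies $[\eta_2\tilde u_-]\le C[e^{-\tilde u}]\le C$. Thus $[\eta_2|\tilde u|]\le C$. The description of $P_x$ in Step 1 now gives $L(f)=[\eta\tilde u]+O(\tau)$.

**Step 3.** Since $q\,\Theta^{1/2}e^{-w}=\Theta e^{-\tilde u}$, equation (4) gives $[qe^{-w}]\le1$. Using the Gaussian tails of $q$ and (8),
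$$[q\,\Phi(w)]\le1-[q]+[q\tilde u]-[q(\psi_*+\tfrac12\log\Theta)]\le[q\tilde u]-J_*+C\tau.$$
Therefore
$$L(f)\ge J_*+[(\eta-q)\tilde u]+[q\,\Phi(w)]-C\tau.$$

The function $\beta=\eta-q$ has zero mass and zero second moment. The average of $\Theta^{1/2}$ over directions at radius $r$ is $1+c(x)r^2+O(r^4)$. So the integral of $\beta\Theta^{1/2}$ over $|v|\le r_0/\varepsilon$ is $O(\tau^2)$, and $[\beta\tilde u]=[\beta u]+O(\tau)$. The second part of Lemma B.2 gives $[\beta u]=\int S\,d\nu_f+O(\tau)$. ∎

### C.3. The Upper Bound

**Proposition C.2.** *Let $F$ be a smooth embedding into a finite-dimensional unit sphere, with $|dF(\xi)|^2=\gamma|\xi|^2$. For small $\varepsilon$ there are $f_\varepsilon\in\mathcal F_\varepsilon$ with $f_\varepsilon\to F$ uniformly and $L(f_\varepsilon)\le J_*+C_F\tau$.*

*Proof.* Constants in this proof may depend on $F$. Take $R=\tau^{-2}$. Uniformly in $R$, we have $|\psi_R|\le C(|v|^2+|v|^{-1/2})$. By (8), the gap, and $|\hat\eta|\le C/s$,
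$$\int\eta\psi_R-J_*=\frac{\gamma m}{2R^2}+\int\hat\eta\,(1-e^{-s^2/2R^2})\,d\nu\le CR^{-1/2}=C\tau.\tag{10}$$

Put $t=\tau\|\nu_R\|=O(\tau\log(1/\tau))$. Let $F_2$ be a spherical Nash embedding with $|dF_2(\xi)|^2=2\gamma|\xi|^2$. Define
$$f_\varepsilon=\sqrt{1-2t}\,F\ \oplus\ \sqrt t\,F_2\ \oplus\ \sqrt\tau\,(Y_{s/\varepsilon})_s,$$
where the last component lies in the vector-valued space $L^2(\nu_R)$. This map has unit norm and converges uniformly to $F$. Its squared Lipschitz constant is at most $C+C\int s^2d\nu_R\le CR^{9/4}=C\varepsilon^{-9}$, so it belongs to $\mathcal F_\varepsilon$.

The first two components contribute $\gamma d^2+O(d^4)$ to the squared distance, and at least $cd^2$ globally. Lemma B.3 and (8) therefore give, for a small constant $r_1$ and $|v|\le r_1/\varepsilon$,
$$u=c_\varepsilon+\psi_R(v)+h(x,v),\qquad c_\varepsilon=O(\log(1/\tau)),\qquad|h|\le C\tau(|v|^4+|v|^{3/2}).$$
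Decrease $r_1$ so that $|h|\le1+\gamma|v|^2/8$. The loss (1) is unchanged when $c_\varepsilon$ is subtracted from $u$, so we subtract it.

Pairs with $d>r_1$ contribute $O(\tau^2)\cdot O(1/\tau)$ to the first term of (1), and $O(e^{-c/\tau})$ to the argument of the logarithm. On the other pairs, the first term is at most $J_*+C\tau$, by (10) and the fourth moment of $\eta$. By (7), their contribution to the argument of the logarithm is at most
$$\int q_R\,\big(1+C\tau(1+|v|^4)e^{\gamma|v|^2/8}\big)\,dv\le1+C\tau.\qquad∎$$

### C.4. Proof of Theorem 3.3

**(a)** Combine Propositions C.1 and C.2, using Nash's theorem to supply $F$.

**(b)** By (a) and (9), $[q\,\Phi(w)]\to0$. Hence $\tilde u\to\psi_*$ in $L^1$ on every annulus $1/T\le|v|\le T$.

To include $v=0$, extend $\Theta^{1/2}\tilde u$ by zero beyond $|v|=r_0/\varepsilon$. It converges to $\psi_*$ in measure for $\eta\,dv\,d\mu$, and its negative part is uniformly integrable by (4). Its integral $[\eta\tilde u]$ tends to $J_*=\int\eta\psi_*$. Scheffé's lemma gives convergence in $L^1(\eta\,dv\,d\mu)$. Since $\eta$ is bounded below near zero, Lemma B.4 applies.

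**(c)** By (a), (9) and Proposition 3.2,
$$\kappa\tau\sum_{\tau\lambda_k\le s_0^2}\lambda_k^2|f_k|^2\le\int S\,d\nu_f\le(A+C)\tau.$$
Lemma B.4 gives the isometry and $\|\Delta F\|^2\le C(1+A)$. Elliptic regularity gives the same bound for $\|\nabla^2F\|^2$.

For almost every geodesic, the curve $c(t)=F(\exp_xt\omega)$ has speed $\sqrt\gamma$. Therefore
$$\gamma r^2-|c(r)-c(0)|^2=\frac12\int_0^r\!\!\int_0^r|c'(t)-c'(t')|^2dt\,dt'.$$
By Cauchy–Schwarz and the invariance of Liouville measure, the expectation of the right side is at most $r^4\|\nabla^2F\|^2/12$. This proves (3).

**(d)** Let $H$ be a $\sqrt\gamma$-Lipschitz encoder. Project it onto finitely many coordinates, mollify, and normalize. For any small $\delta$, this gives a smooth encoder $H'$ within $\delta$ of $H$, with Lipschitz constant at most $(1+\delta)\sqrt\gamma$. The form
$$\big(\gamma|\xi|^2-(1-3\delta)|dH'(\xi)|^2\big)/3\delta$$
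is a smooth metric. Let $N$ be a spherical Nash embedding for it. Then $\sqrt{1-3\delta}\,H'\oplus\sqrt{3\delta}\,N$ satisfies the hypotheses of Proposition C.2 and lies within $C\sqrt\delta$ of $H$. The resulting encoders have excess at most $C_\delta\tau$. Let $\delta\to0$ sufficiently slowly with $\varepsilon$. ∎

### C.5. Proof of Corollary 3.6

Each cell has mass $1/n$, so the step functions are tame. For a step function, the logarithmic terms of the discrete and continuous losses agree up to a constant.

By the monotonicity of $\eta$, the two positive-pair laws differ in total variation by at most
$$C\int\big[\eta((|v|-2\varepsilon^8)_+)-\eta(|v|+2\varepsilon^8)\big]dv\le C\varepsilon^8.$$
Since $u\le2/\tau$, the two losses agree up to a constant and an error $O(\varepsilon^6)$.

Sampling an encoder of $\mathcal F_\varepsilon$ at the nodes changes $u$ uniformly by $O(\varepsilon^{-5}\varepsilon^9/\tau)=O(\tau)$. The $n$ sampled vectors can be placed isometrically in $\mathbb R^n$. Comparing with a sampled minimizer and using Theorem 3.3(a) proves the claim. ∎

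### C.6. Proof of Theorem 3.7

**Step 1.** The kernels $K(x,y)=\langle f(x),f(y)\rangle$ of $\mathcal F_\varepsilon$ form a convex set, and $L$ is convex in $K$. For two minimizing kernels, equality in Hölder's inequality makes $K(x,\cdot)-K'(x,\cdot)$ constant. This constant is zero, as one sees at $y=x$.

The minimizing kernel is therefore unique and rotation invariant. Thus $K=\sum_\ell a_\ell G_\ell(t)$ with $a_\ell\ge0$, where $t=\langle x,y\rangle/\varrho^2$ and the $G_\ell$ are Gegenbauer polynomials with $G_\ell(1)=1$. The squared Lipschitz constant of $f$ is $\sum a_\ell G_\ell'(1)/\varrho^2$.

By Theorem 3.3, every limit has $\|\nabla F\|^2=m\gamma$. The first nonzero eigenvalue is $m/\varrho^2$, so Poincaré's inequality gives $\liminf a_0\ge1-\gamma\varrho^2>0$.

**Step 2.** Fix $\ell\ge2$ and put $Q(t)=G_\ell(t)-1+G_\ell'(1)(1-t)$. Every derivative of $G_\ell$ attains its maximal modulus on $[-1,1]$ at $t=1$. Hence
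$$0\le Q(t)\le\tfrac12G_\ell''(1)(1-t)^2,$$
and the upper bound is asymptotically exact as $t\to1$. Put $c_\ell=G_\ell''(1)/8\varrho^4$. Then $0\le Q/\tau^2\le c_\ell|v|^4$, and $Q/\tau^2\to c_\ell|v|^4$ for fixed $v$.

Let $P^f_x=\varepsilon^{-m}e^{-\tilde u}d\mathrm{vol}$. By rotation invariance and Sec. C.4, $\tilde u\to\psi_*$ locally in measure as a function of $v$. Fatou's lemma for $P_x^f$ and dominated convergence for $P_x$ give
$$\liminf_{\varepsilon\to0}\ \tau^{-2}\int Q\,d(P_x^f-P_x)\ge c_\ell\int(q-\eta)|v|^4>0.$$
The last inequality follows from $S(s)\ge\kappa s^4$ and $\sigma_q=\sigma$.

**Step 3.** Suppose $a_\ell>0$. Since $a_0>0$, the kernel $K-hQ$ has nonnegative coefficients for small $h>0$. Since $Q(1)=Q'(1)=0$, it has the same diagonal and Lipschitz constant as $K$. The derivative of its loss at $h=0$ is $-\tau^{-1}\int Q\,d(P_x^f-P_x)$, which is negative for small $\varepsilon$. This contradicts minimality.

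Hence every limit has kernel $a_0+a_1t$. The identity $\|\nabla F\|^2=m\gamma$ gives $a_1=\gamma\varrho^2$, which determines $F$ up to an orthogonal map. ∎

## D. Proofs of Theorems in Secs. 4 and 5

### D.1. Exact Local Fitting

**Lemma D.1.** *Let $0<\alpha<2$ and $\theta>0$. Every continuous encoder $H$ is a uniform limit of continuous injective encoders $f$, each of which satisfies $|f(x)-f(y)|^2=2\theta\,d(x,y)^\alpha$ on a neighborhood of the diagonal.*

*Proof.* We may assume that $H$ is smooth and finite-dimensional. Fix $\zeta\in(0,1)$ and a smooth isometric embedding $N:M\to\mathbb R^D$. Put
$$K_0=\zeta\exp\big(-(\theta/\zeta)|N(x)-N(y)|^\alpha\big),\qquad K_1=\zeta-\theta d^\alpha+\tfrac{1-\zeta}2|H(x)-H(y)|^2.$$

**Step 1.** Let $s=(m+\alpha)/2$. The Fourier transform of $e^{-|z|^\alpha}$ on $\mathbb R^D$ is at least $c(1+|\xi|)^{-D-\alpha}$ (Blumenthal and Getoor, 1960). The trace map from $H^{(D+\alpha)/2}(\mathbb R^D)$ onto $H^s(M)$ has a bounded right inverse. By duality, every finite signed measure $\phi$ on $M$ satisfies
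$$\iint K_0\,d\phi\,d\phi\ge c\|\phi\|_{H^{-s}(M)}^2.\tag{11}$$

**Step 2.** Put $\alpha'=\min(2\alpha,2)>\alpha$. We have
$$K_1-K_0=\theta\big(|N(x)-N(y)|^\alpha-d^\alpha\big)+\tfrac{1-\zeta}2|H(x)-H(y)|^2-\zeta\,\Phi\big((\theta/\zeta)|N(x)-N(y)|^\alpha\big).$$
Near the diagonal, $|N(x)-N(y)|^2-d^2$ is smooth and vanishes to fourth order. Hence $|\nabla^n(K_1-K_0)|\le C_nd^{\alpha'-n}$ for every $n$ and small $d>0$.

Let $\chi$ be a smooth cutoff equal to one near zero. Split $\chi(d/\delta)(K_1-K_0)$ into smooth pieces supported where $d\asymp2^{-i}\lesssim\delta$. For integers $n\ge0$, Schur's test applied to derivatives bounds the $i$-th piece, as an operator $H^{-n}\to H^n$, by $C2^{-i(\alpha'+m-2n)}$. By interpolation, its norm from $H^{-s}$ to $H^s$ is at most $C2^{-i(\alpha'-\alpha)}$. The sum of these norms is $O(\delta^{\alpha'-\alpha})$.

**Step 3.** By (11), the continuous kernel $K=K_0+\chi(d/\delta)(K_1-K_0)$ is strictly positive definite for small $\delta$. It equals $K_1$ near the diagonal and $\zeta$ on it. Let $f_2$ have Gram kernel $K$. Then $f=\sqrt{1-\zeta}\,H\oplus f_2$ is injective, has unit norm, and satisfies the required identity. It lies within $\sqrt{2\zeta}$ of $H$. ∎

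### D.2. Proof of Theorem 4.1

Define $\tilde u$ and $P_x^f$ as before, now at any temperature. Let $Z(x)=\varepsilon^{-m}\int\eta(d/\varepsilon)\,d\mathrm{vol}$, which tends to one uniformly. There is a number $h_\varepsilon$, independent of $f$, such that
$$L(f)-h_\varepsilon=\int\mathrm{KL}(P_x\|P_x^f)\,d\mu=\iint\Phi\big(\tilde u+\log\eta-\log Z\big)\,dP_x\,d\mu\ge0.\tag{12}$$

**(b)** Take $f$ from Lemma D.1. Then $u=(d/\varepsilon)^\alpha$ for $d\le\delta$, for some $\delta>0$. For $d>\delta$, injectivity and compactness put both $u$ and $(d/\varepsilon)^\alpha$ between $c\varepsilon^{-\alpha}$ and $C\varepsilon^{-\alpha}$. So (12) is at most $C\varepsilon^{-m-\alpha}e^{-c\varepsilon^{-\alpha}}$. Since $\inf L\ge h_\varepsilon$, this bounds $\mathrm{Ex}(f)$.

**(a)** Take such an $f$ with $\theta=1$. At $\tau=\varepsilon^2$, the encoder
$$\varepsilon^{1-\alpha/2}f\ \oplus\ \sqrt{1-\varepsilon^{2-\alpha}}$$
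has the same function $u$ as in (b). Hence $\inf L=h_\varepsilon+o(1)$.

Mollifying $f$ at scale $\varepsilon^3$ and normalizing moves it by $O(\varepsilon^{3\alpha/2})$. This changes $u$ uniformly by $O(\varepsilon^{\alpha/2})$ and yields an element of $\mathcal F_\varepsilon$. So minimizers have $\mathrm{Ex}\to0$.

For any tame family with $\mathrm{Ex}\to0$, equation (12) gives $\tilde u\to-\log\eta=|v|^\alpha+\text{const}$ locally in $L^1$. Lemma B.4, with $\gamma=0$, shows that the family is precompact and that all its limits are constant. ∎

### D.3. Proof of Corollary 5.1

**(a)** Comparison with a minimizer of $L$ gives $\mathrm{Ex}(f_\varepsilon)=O(\tau+b)$. If $b=O(\tau)$, apply Theorem 3.3(c).

If $b\to0$ and $b/\tau\to\infty$, the limits are $\sqrt\gamma$-Lipschitz by Theorem 3.3(b). For each $F$ in Proposition C.2,
$$J_*-C\tau+b\,\mathcal R(f_\varepsilon)\le J_*+C_F\tau+b\,\mathcal R(F)+o(b).$$
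Thus $\limsup\mathcal R(f_\varepsilon)\le\mathcal R(F)$. By the proof of Theorem 3.3(d), these $F$ are dense among the $\sqrt\gamma$-Lipschitz encoders. The claim follows from the continuity of $\mathcal R$.

**(b)** For each $f$ in Theorem 4.1(b), we have $\mathcal R(f_\varepsilon)\le\mathcal R(f)+e^{-c/\tau}/b+o(1)$, and $e^{-c/\tau}/b\to0$. These $f$ are $L^2$-dense among all encoders. Indeed, any encoder can be approximated by a continuous map into a finite-dimensional unit ball, and one extra coordinate restores unit norm. ∎
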